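# Optimal One-Round Multiparty Differential Privacy via Aggregation of Local Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

Several parties hold arbitrary parts of a set of $n$ labeled points in $\mathbb R^d$. They wish to publish a logistic regression classifier, with regularization parameter $\lambda$, under pure $\epsilon$-differential privacy and without a trusted curator. Pathak, Rane and Raj averaged locally trained classifiers and stated an excess risk bound governed by the smallest dataset. We give a protocol in which each party sends one masked vector of $2m$ numbers. For $\lambda\ge1/64$ its excess risk is $O\big(d^2/(\lambda m^2)+d^2/(\lambda n^2\epsilon^2)\big)$, for any number of parties and any partition of the data. For smaller $\lambda$, two rounds give the same bound once $m/d$ and $n\epsilon/d$ exceed a constant depending on $\lambda$. The second term is optimal even for a trusted curator. For fixed $\lambda$ and $m$ polynomial in $d$, the first is optimal up to logarithms among all one-round protocols, private or not. We also prove that the second round cannot be avoided when $\lambda$ is sufficiently small.

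## 1 Introduction

Organizations that hold sensitive records can often learn a better classifier together than apart. They may be unable to show their records to one another or to a curator, and the published classifier must itself protect every record. We ask how accurate that classifier can be if each organization sends a single message.

Let parties $P_1,\dots,P_K$ hold datasets $D_1,\dots,D_K$, with $n$ records in total and $n_{(1)}$ in the smallest. Pathak, Rane and Raj [1] securely average the locally trained logistic regression classifiers and add noise. Their main result (Theorem 4.3 of [1]) makes no assumption on how the data are divided. It states that, with probability $1-\delta$, the regularized empirical risk exceeds its minimum on the pooled data by

$$O\!\left(\frac{\lambda+1}{\lambda^2n_{(1)}^2}\Big[(K-1)^2+\frac{d^2\log^2(d/\delta)}{\epsilon^2}\Big]\right).\tag{1}$$

A trusted curator does better, with risk of order $d^2/(\lambda n^2\epsilon^2)$. Moreover, averaging does not satisfy (1) for every partition, because its bias need not vanish as the datasets grow (Section 5).

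We keep the single secure aggregation and change what is aggregated. Each party sends two noisy random sketches, each of length $m$, of the moments of its data. The curator fits a distribution to the first aggregate sketch and corrects the fit with the second. Sketching with either one alone costs an error of order $\sqrt{d/m}$, but in combination the two errors multiply. For $\lambda\ge1/64$, which includes the value $\lambda=1$ used in [1], the excess risk is

$$O\!\left(\frac{(d+\log(1/\delta))^2}{\lambda}\Big[\frac1{m^2}+\frac1{n^2\epsilon^2}\Big]\right).\tag{2}$$

Neither $K$ nor $n_{(1)}$ appears, and privacy holds even if the curator colludes with half of the parties. At $m=\lceil n\epsilon\rceil$, (2) is the trusted-curator rate, with no logarithmic loss. It is smaller than (1) by a factor of order at least $(n/n_{(1)})^2\ge K^2$.

We also prove that messages this long are needed. When $n\epsilon$ is polynomial in $d$, every one-round protocol attaining the trusted-curator rate sends $\Omega(n\epsilon)$ bits. So for $n\epsilon$ much larger than $d$, no method of aggregating one classifier per party can attain it. Finally, we bound the true risk when the parties sample from different distributions, a setting that [1] left for future work.

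## 2 Differential Privacy

Two datasets are *adjacent* if they differ by the replacement of one record. A mechanism $\mathcal M$ is *$\epsilon$-differentially private* [2] if $P(\mathcal M(D)\in S)\le e^\epsilon P(\mathcal M(D')\in S)$ for all adjacent $D,D'$ and all events $S$. We require this of everything a coalition sees. As in [1], participants are honest but curious.

**Definition.** A protocol is *$(\epsilon,h)$-private* if the joint view of the curator and any $K-h$ or fewer parties is $\epsilon$-differentially private in the records of the remaining parties.

Throughout, $0<\epsilon\le1$, the total $n$ is public, and $\delta\in(0,1/4]$ is a failure probability for accuracy only. We put

$$\kappa=\frac Kh,\qquad \bar d=d+\log\frac\kappa\delta,\qquad \xi=\frac{\bar d}{m}+\frac{\sqrt\kappa\,\bar d}{n\epsilon}.$$

The letters $C$ and $c$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

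### 2.1 Related Work

Chaudhuri, Monteleoni and Sarwate [3] developed private regularized learning with a trusted curator. Bassily, Smith and Thakurta [4] identified the rate $d^2/(\lambda n^2\epsilon^2)$, up to logarithms, for strongly convex losses. General secure computation can emulate such a curator, but takes all $nd$ data values as input.

Among averaging methods, Jayaraman *et al.* [5] reduce the noise scale of [1] by a factor $K$, which leaves the bias in place. Kirschte *et al.* [6] prove convergence to the pooled solution for the hinge loss under sufficiently strong regularization. The guarantees of Zhang, Duchi and Wainwright [7], Hamm, Cao and Belkin [8], and Auddy, Peng and Paul [9] assume identically distributed data. Private gradient methods [5, 10] use many rounds and give approximate privacy. Polynomial statistics and sketches can be collected in one round [11, 12, 13], but we know of no earlier result in which one secure sum attains the trusted-curator rate under pure privacy for every partition.

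Several of our ingredients are borrowed. The power series embedding follows Shalev-Shwartz, Shamir and Sridharan [14]. Fitting a feasible point to a noisy random projection is the mechanism of Nikolov [15]. Correcting a first approximation with a fresh sketch is the idea behind Hutch++ [16]. Obtaining pure privacy from rare Laplace perturbations of the input is due to Zou [17]; we prove the multiscale Poisson form that we need. The masks are those of secure aggregation [18].

For lower bounds, Arjevani and Shamir [19] showed that one-round optimization of quadratics can require $\Omega(d^2)$ bits. Our bound covers the logistic loss and messages of any polynomial length. Its second part adapts the Walsh spectrum argument of Li, Wang and Woodruff [20].

## 3 Multiparty Classification Protocol

Write $z_i=y_ix_i$, where $y_i=\pm1$ and $\|x_i\|\le1$, and let $s(t)=1/(1+e^t)$. The pooled objective and its gradient are

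$$J(w)=\frac1n\sum_i\log(1+e^{-w\cdot z_i})+\lambda\|w\|^2,\qquad \nabla J(w)=2\lambda w-\frac1n\sum_i s(w\cdot z_i)z_i .$$

Let $w^*$ minimize $J$. Strong convexity gives

$$\lambda\|w-w^*\|^2\le J(w)-J(w^*)\le\frac{\|\nabla J(w)\|^2}{4\lambda}.\tag{3}$$

Since $w^*\cdot\nabla J(w^*)=0$ and $\max_t t\,s(t)=0.278\ldots<9/32$, we have $\|w^*\|\le R:=3/(8\sqrt\lambda)$. In particular, $\|w^*\|\le3$ when $\lambda\ge1/64$.

If $\xi>1$, the protocol publishes $0$. Assume from now on that $\xi\le1$, so that $m\ge\bar d$.

### 3.1 Sketching the Individual Datasets

A *link with bound $M$* is a real series $f(\tau,t)=\sum_{k\ge0}f_k(\tau)t^k$ in which $|f_k|,|f_k'|,|f_k''|\le M\,3.1^{-k}$ on $[0,1]$. Each record receives a tag $\tau_i\in[0,1]$, computed from that record and public information. One round of the protocol estimates the function

$$A(u)=\frac1n\sum_i f(\tau_i,u\cdot z_i)\,z_i,\qquad\|u\|\le3 .$$

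The *logistic link* is $f(\tau,t)=\tau/(\tau+(1-\tau)e^t)$. Its denominator has no zero with $|\operatorname{Im}t|<\pi$, so by compactness and Cauchy's estimates its bound $M$ is an absolute constant. Given a public center $w_0$, the tags $\tau_i=s(w_0\cdot z_i)$ yield

$$\nabla J(w_0+u)=2\lambda(w_0+u)-A(u).\tag{4}$$

Let $\Omega=\{(z,\tau):\|z\|\le1,\ 0\le\tau\le1\}$, $k_0=\lceil31\log m\rceil$ and $\mathcal H=\bigoplus_{k=0}^{k_0}(\mathbb R^d)^{\otimes(k+1)}$. Define maps into $\mathcal H$ by

$$\Phi(z,\tau)=\frac1M\Big(3.05^kf_k(\tau)z^{\otimes(k+1)}\Big)_k,\qquad \Psi(u,e)=\Big(3.05^{-k}u^{\otimes k}\otimes e\Big)_k .$$

Put $\mu=\frac1n\sum_i\Phi(z_i,\tau_i)$. Summing the tail of the series shows that, for $\|u\|\le3$ and $\|e\|\le1$,

$$|e\cdot A(u)-M\langle\mu,\Psi(u,e)\rangle|\le31M/m.\tag{5}$$

Draw public matrices $G_1,G_2:\mathcal H\to\mathbb R^m$ with independent $N(0,1/m)$ entries. The *sketch* of $v\in\Omega$ is $S(v)=(G_1\Phi(v),G_2\Phi(v))$. The participants check that $\|S\|\le L$ and that $S$ is $L$-Lipschitz on $\Omega$, where $L$ is a large absolute constant. This check does not involve the data. If it fails, they publish $0$. Otherwise each party sums the sketches of its tagged records.

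### 3.2 Publishing a Differentially Private Aggregate

**Stage 1. Adding noise.** For $l\ge0$, let $\pi_l$ round each coordinate toward zero to a multiple of $2^{-l}/\sqrt{d+1}$, and put $\Omega_l=\pi_l(\Omega)\subset\Omega$. Then $\|v-\pi_lv\|\le2^{-l}$ and $\pi_{l-1}\pi_l=\pi_{l-1}$. The grid cubes centered on $\Omega_l$ lie in a ball of radius 2, so comparing volumes gives $|\Omega_l|\le(9\cdot2^l)^{d+1}$. For $a\in\Omega_l$ define

$$S_{0,a}=S(a),\qquad S_{l,a}=S(a)-S(\pi_{l-1}a)\quad(l\ge1).$$

These increments satisfy

$$\|S_{l,a}\|\le2^{1-l}L,\qquad S(v)=\sum_{l\ge0}S_{l,\pi_lv}.\tag{6}$$

Set $\Lambda=(d+1)\log9+\log(40\kappa/\delta)$ and $\sigma=80L\sqrt\Lambda/\epsilon$. Each party adds the following independent terms to its sum.

1. A Gaussian vector with law $N(0,(\sigma^2/h)I_{2m})$.
2. For every $l$ and every $a\in\Omega_l$, a Poisson number of terms $YS_{l,a}$. The Poisson mean is $e^{-(l+1)\Lambda}/h$, and each $Y$ is a fresh Laplace variable of scale $\beta_l=(40/\epsilon)(4/3)^l$.

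The expected number of Laplace terms over all parties is at most $\kappa\sum_{l\ge0}(\delta/(40\kappa))^{l+1}\le\delta/20$.

**Stage 2. Masking and summing.** Let $q=\lceil C\sqrt m\rceil$ with $C$ large. Each pair of parties shares in advance a uniform element of $(\mathbb R/q\mathbb Z)^{2m}$, which one of them adds and the other subtracts. Each party divides its noisy sum by $n$ and applies its masks. It then rounds each coordinate to a multiple of $1/(Km^2)$ and sends the result, which takes $O(m\log(Km))$ bits. The curator adds the messages modulo $q$ and takes representatives in $[-q/2,q/2)$. Call the two halves of the result $Y_1,Y_2\in\mathbb R^m$.

**Stage 3. Fitting and correcting.** Let $\mathcal K$ be the convex hull of $\Phi(\Omega)$. The curator computes

$$\hat\mu\in\operatorname*{argmin}_{x\in\mathcal K}\|G_1x-Y_1\|,\qquad \tilde\mu=\hat\mu+G_2^T(Y_2-G_2\hat\mu),$$

and defines $\hat A(u)\in\mathbb R^d$ by $e\cdot\hat A(u)=M\langle\tilde\mu,\Psi(u,e)\rangle$.

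### 3.3 Choosing the Classifier

A *logistic round with center $w_0$* uses the logistic link. It outputs $w_0+u$, where $u$ minimizes $\|2\lambda(w_0+u)-\hat A(u)\|$ over $\|u\|\le3$. For $\lambda\ge1/64$, the protocol is one logistic round with center $0$.

For $\lambda<1/64$, let $p$ be the Chebyshev series of $x\mapsto s(Rx)$ on $[-1,1]$, truncated at degree $\ell=\lceil\frac12\log(1/\xi)\rceil$. A *polynomial round* uses the link $p(t/3)$ with $M=4e^\ell$ and all tags zero. It outputs a minimizer of $\|2\lambda w-\hat A(3w/R)\|$ over $\|w\|\le R$. The *two-round protocol* runs a polynomial round and then a logistic round centered at its output, each with parameters $\epsilon/2$ and $\delta/2$.

We denote the published classifier by $\hat w^s$. A test point $x$ receives the label $\operatorname{sign}(\hat w^s\cdot x)$.

## 4 Theoretical Analysis

### 4.1 Proof of Differential Privacy

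The proof reduces to a one-dimensional density estimate, given in the appendix as Lemma A.1.

**Theorem 4.1.** *Each of these protocols is $(\epsilon,h)$-private.*

*Proof.* By adaptive composition it suffices to treat one round. Condition on the matrices and on the coalition's data, noise and masks. Before rounding, the messages of the remaining parties are uniform subject to their sum. The coalition's view is therefore a randomized function of the total of those parties' noisy sums.

That total contains the noise $\zeta$ of $h$ parties. The Gaussian part of $\zeta$ has covariance $\sigma^2I$, and its Poisson means are $e^{-(l+1)\Lambda}$. Its density $p_\zeta$ is positive and continuous.

Fix $S_{l,a}\ne0$. Consider the Gaussian component along this vector together with the Laplace terms indexed by $(l,a)$, measured in units of $\beta_lS_{l,a}$. By (6), the Gaussian component has variance

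$$\frac{\sigma^2}{\beta_l^2\|S_{l,a}\|^2}\ge(9/4)^l\Lambda\ge(l+1)\Lambda .$$

By Lemma A.1, a shift by $S_{l,a}$ changes the log density by at most $5/\beta_l=(\epsilon/8)(3/4)^l$. The rest of $\zeta$ is independent of these terms, so the same bound holds for $p_\zeta$.

Summing over $l$ in (6) and using continuity gives $|\log p_\zeta(x+S(v))-\log p_\zeta(x)|\le\epsilon/2$ for all $x$ and all $v\in\Omega$. Replacing a record shifts the total by $S(v')-S(v)$, which changes the log density by at most $\epsilon$. □

### 4.2 Analysis of Excess Error

We first bound the error of the aggregate, then the empirical risk, and then the true risk. The proofs are in the appendix.

**Theorem 4.2.** *Let $\xi\le1$. For every link with bound $M$ and every partitioned dataset, with probability at least $1-\delta$,*

$$\sup_{\|u\|\le3}\|\hat A(u)-A(u)\|\le CM\xi .$$

By (4), the curator then knows the gradient of the pooled objective throughout a ball. This gives our main result.

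**Theorem 4.3.** *For every dataset in the unit ball and every partition of it, each of the following holds with probability at least $1-\delta$.*

*(a) If $\lambda\ge1/64$, one round gives*

$$J(\hat w^s)\le J(w^*)+\frac{C\bar d^{\,2}}{\lambda m^2}+\frac{C\kappa\bar d^{\,2}}{\lambda n^2\epsilon^2}.\tag{7}$$

*(b) If $\lambda<1/64$, one polynomial round gives excess risk at most $C\lambda^{-2}\xi^{2\sqrt\lambda}$. The two-round protocol satisfies (7) whenever $\xi\le\lambda^{C/\sqrt\lambda}$.*

Like (1), the bound has an aggregation term and a perturbation term. Here the aggregation term is controlled by the message length, and it is dominated by the other term once $m\ge n\epsilon$. Taking $h=\lceil K/2\rceil$ gives (2). At the extreme $h=1$, each message is private by itself and no masks are needed. Even then the perturbation term is at most $C\bar d^{\,2}/(\lambda Kn_{(1)}^2\epsilon^2)$.

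For random data, define the true risk by $\tilde J(w)=\mathbb E[J(w)]$. The next bound uses the localization idea of [21].

**Theorem 4.4.** *Suppose that the records are independent, with possibly different distributions on the unit ball. Let $\mathcal E$ be the applicable excess risk bound of Theorem 4.3. With probability at least $1-2\delta$,*

$$\tilde J(\hat w^s)\le\min_w\tilde J(w)+4\mathcal E+\frac{C\log(1/\delta)}{\lambda n}.$$

### 4.3 Optimality

The perturbation term is optimal for bounded $\kappa$, including its dependence on $\delta$. This is the standard packing argument [4, 22], applied to the logistic loss.

**Theorem 4.5.** *Let $d\ge3$, $d_\delta=d+\log(1/\delta)$ and $n\epsilon\ge d_\delta\max(1,1/\lambda)$. For every $\epsilon$-differentially private algorithm there is a dataset on which its excess risk is at least $2^{-16}d_\delta^2/(\lambda n^2\epsilon^2)$ with probability greater than $\delta$.*

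For the aggregation term, let two parties hold $n/2$ records each. In a *$B$-bit protocol*, $P_1$ computes $B$ bits from $D_1$ and shared random coins. The output is an arbitrary function of these bits, the coins and all of $D_2$. No privacy is required, so this covers any local training followed by any secure computation on the results. It also covers sums over a group of order $2^B$ with more parties, since parties holding half of the data can be merged into $P_1$.

**Theorem 4.6.** *For every $\lambda>0$ and integer $k\ge1$ there is $c=c(\lambda,k)>0$ with the following property. Let $d\ge1/c$ and $d\le B\le\min(n,d^k)$. Suppose that a $B$-bit protocol has excess risk at most $\mathcal E$ with probability at least $3/4$ on every input. Then*

*(a) $\mathcal E\ge c\,(d/B)^2$;*

*(b) if $\lambda<10^{-4}$, then $\mathcal E\ge c\,(d/B)^{1+100\sqrt\lambda}$.*

Part (a) matches the aggregation term of (7), apart from the logarithmic number of bits per coordinate. It implies that risk $O(d^2/(n\epsilon)^2)$ requires $B=\Omega(n\epsilon)$ when $n\epsilon/d$ is large and $n\epsilon\le d^k$.

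In part (b) the exponent is less than 2. Taking $m=d^2$ and $n$ large shows that, for such $\lambda$, no one-round protocol with $O(m\log m)$ bits satisfies (7), even with a constant depending on $\lambda$.

## 5 A Two-Party Example

We report no experiments, but one exact calculation shows the difference from averaging. Take $d=1$ and any $\lambda>0$. Give $P_1$ $n/2$ copies of $z=1$, and give $P_2$ $n/2$ copies of $z=0$. The local classifiers satisfy $2\lambda\hat w_1=s(\hat w_1)$ and $\hat w_2=0$. Their average $\hat w$ and the pooled optimum therefore solve

$$4\lambda\hat w=s(2\hat w),\qquad4\lambda w^*=s(w^*).$$

Both solutions are positive and independent of $n$. They differ because $s$ is strictly decreasing. As $n\to\infty$, the excess risk of the perturbed average thus tends to a positive constant, so Theorems 4.2 and 4.3 of [1] need a further assumption on the partition. On the same data, our protocols with $m=\lceil n\epsilon\rceil$ have excess risk $O(1/n^2)$.

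## 6 Conclusion

For $\lambda\ge1/64$, one secure sum of $O(n\epsilon)$ numbers gives pure differential privacy at the accuracy of a trusted curator, however the data are divided. In the polynomial regime this length is optimal up to a logarithm. For smaller $\lambda$, two sums suffice once $n\epsilon/d$ is large enough.

These results concern accuracy and communication, and we have not optimized the constants. The sketch matrices have quasi-polynomial size, and we do not know how to compute the fit in Stage 3 in polynomial time. We also leave open whether one round can achieve (7) for $10^{-4}\le\lambda<1/64$, and whether the condition on $\xi$ in Theorem 4.3(b) can be weakened.

## References

[1] M. Pathak, S. Rane and B. Raj. Multiparty differential privacy via aggregation of locally trained classifiers. NIPS, 2010.

[2] C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

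[3] K. Chaudhuri, C. Monteleoni and A. Sarwate. Differentially private empirical risk minimization. JMLR, 2011.

[4] R. Bassily, A. Smith and A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. FOCS, 2014.

[5] B. Jayaraman, L. Wang, D. Evans and Q. Gu. Distributed learning without distress: privacy-preserving empirical risk minimization. NeurIPS, 2018.

[6] M. Kirschte, S. Meiser, S. Ardalan and E. Mohammadi. Private blind model averaging: distributed, non-interactive, and convergent. arXiv:2211.02003.

[7] Y. Zhang, J. Duchi and M. Wainwright. Communication-efficient algorithms for statistical optimization. JMLR, 2013.

[8] J. Hamm, P. Cao and M. Belkin. Learning privately from multiparty data. ICML, 2016.

[9] A. Auddy, X. Peng and S. Paul. Statistical limits and efficient algorithms for differentially private federated learning. arXiv:2605.18656.

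[10] A. Cheu, M. Joseph, J. Mao and B. Peng. Shuffle private stochastic convex optimization. ICLR, 2022.

[11] J. Huggins, R. Adams and T. Broderick. PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. NIPS, 2017.

[12] K. Zheng, W. Mou and L. Wang. Collect at once, use effectively: making non-interactive locally private learning possible. ICML, 2017.

[13] F. Houssiau *et al.* M²M: a general method to perform various data analysis tasks from a differentially private sketch. arXiv:2211.14062.

[14] S. Shalev-Shwartz, O. Shamir and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. SIAM J. Comput., 2011.

[15] A. Nikolov. Private query release via the Johnson–Lindenstrauss transform. SODA, 2023.

[16] R. Meyer, C. Musco, C. Musco and D. Woodruff. Hutch++: optimal stochastic trace estimation. SOSA, 2021.

[17] Z. Zou. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721.

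[18] K. Bonawitz *et al.* Practical secure aggregation for privacy-preserving machine learning. CCS, 2017.

[19] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. NIPS, 2015.

[20] Y. Li, R. Wang and D. Woodruff. Tight bounds for the subspace sketch problem with applications. SODA, 2020.

[21] K. Sridharan, S. Shalev-Shwartz and N. Srebro. Fast rates for regularized objectives. NIPS, 2008.

[22] M. Hardt and K. Talwar. On the geometry of differential privacy. STOC, 2010.

[23] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[24] L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

## Appendix

### A.1 The density estimate

**Lemma A.1.** *Let $\sigma_0^2\ge\Lambda_0\ge1$ and $\alpha=e^{-\Lambda_0}$. Add a Poisson$(\alpha)$ number of independent standard Laplace variables to an independent $N(0,\sigma_0^2)$ variable. The log density of the result is 5-Lipschitz.*

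*Proof.* Write the density as $e^{-\alpha}(\varphi+\alpha\psi+\chi)$, according to whether there are zero, one or more Laplace terms. Both $\psi$ and $\chi$ are convolutions with the Laplace density, so $|\psi'|\le\psi$ and $|\chi'|\le\chi$. It suffices to show that $|\varphi'|\le4(\varphi+\alpha\psi)$.

With $t=|x|/\sigma_0^2$ we have $|\varphi'(x)|=t\varphi(x)$, so we may assume $t\ge4$. A standard Laplace variable $Y$ lies in $[\Lambda_0,2\Lambda_0]$ with probability at least $e^{-\Lambda_0}/4$. Hence

$$\frac{\alpha\psi(x)}{\varphi(x)}=\alpha\,\mathbb E\,e^{tY-Y^2/(2\sigma_0^2)}\ge\frac14e^{(t-4)\Lambda_0}\ge\frac{t-3}4 .\qquad\square$$

### A.2 Proof of Theorem 4.2

**Gaussian estimates.** Let $g$ be standard Gaussian in $\mathcal H$. Call $\mathcal A\subset\mathcal H$ *small* if $\sup_{\mathcal A}\|a\|\le C$ and $\mathbb E\sup_{\mathcal A}|\langle g,a\rangle|\le C\sqrt d$. By the Sudakov–Fernique inequality, the image of a set of radius $C$ in $\mathbb R^{O(d)}$ under a $C$-Lipschitz map bounded by $C$ is small.

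The $k$th blocks of $\Phi$ and $\Psi$, and their first two derivatives, have norms at most $C(k+1)^2\,0.99^k$ on their convex domains. The following sets are therefore small:

$$\Phi(\Omega),\qquad\{D\Phi(v)e:v\in\Omega,\ \|e\|\le1\},\qquad\mathcal Q=\{\Psi(u,e):\|u\|\le3,\ \|e\|\le1\}.$$

So are $\mathcal K-\mathcal K$ and every orthogonal projection of $\mathcal Q$.

Let $G$ be distributed as $G_1$. The matrix deviation inequality [23, §9.1] states that, for bounded $\mathcal A$ and with probability at least $1-2e^{-t^2}$,

$$\sup_{\mathcal A}\big|\|Ga\|-\|a\|\big|\le\frac C{\sqrt m}\Big(\mathbb E\sup_{\mathcal A}|\langle g,a\rangle|+t\sup_{\mathcal A}\|a\|\Big).$$

For small $\mathcal A$, this and Gaussian concentration give, each with probability at least $1-\delta/20$,

$$\sup_{\mathcal A}|\langle g,a\rangle|\le C\sqrt{\bar d},\qquad\sup_{\mathcal A}\big|\|Ga\|-\|a\|\big|\le C\sqrt{\bar d/m}.\tag{8}$$

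Put $\bar\sigma=\sqrt\kappa\,\sigma/n$, so that $\bar\sigma\sqrt{\bar d}\le C\xi$. Let $\nu\sim N(0,\bar\sigma^2I_m)$ be independent of $G$. Given $\nu$, the vector $G^T\nu$ is distributed as $\|\nu\|g/\sqrt m$. Since $m\ge\bar d$, outside two events of probability $\delta/20$ each,

$$\|\nu\|\le C\bar\sigma\sqrt m,\qquad\sup_{\mathcal A}|\langle G^T\nu,a\rangle|\le C\xi.\tag{9}$$

The rest of the proof excludes fewer than twenty events of probability $\delta/20$.

**What the curator receives.** By (8), applied to $\Phi(\Omega)$ and to the set of derivatives, the public check succeeds if $L$ is large enough. Except with probability $\delta/20$, no Laplace term is drawn. By (9), no coordinate of the total wraps around modulo $q$. We may therefore analyze the coupled experiment with no check, no Laplace terms and no wraparound, in which

$$Y_j=G_j\mu+\nu_j+\rho_j\qquad(j=1,2).$$

Here the $\nu_j\sim N(0,\bar\sigma^2I_m)$ are independent of each other and of the matrices. The rounding errors satisfy $\|\rho_j\|\le1/m$. The pair $(G_1,Y_1)$ is independent of $G_2$.

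**The fit.** Let $\Delta=\mu-\hat\mu\in\mathcal K-\mathcal K$. Since $\mu$ is feasible, $\|G_1\Delta+\nu_1+\rho_1\|\le\|\nu_1+\rho_1\|$. Squaring and applying (9),

$$\|G_1\Delta\|^2\le2|\langle G_1^T\nu_1,\Delta\rangle|+\frac2m\|G_1\Delta\|\le C\xi+\frac2m\|G_1\Delta\| .$$

Thus $\|G_1\Delta\|\le C\sqrt\xi$, and (8) gives $\|\Delta\|\le C\sqrt\xi$.

**The correction.** We have

$$\tilde\mu-\mu=(G_2^TG_2-I)\Delta+G_2^T\nu_2+G_2^T\rho_2 .$$

Pair this with $a\in\mathcal Q$. The second term contributes at most $C\xi$ by (9), and the third at most $C/m$ by (8).

For the first term, condition on $\Delta$, which we may assume is nonzero. Let $\Pi$ project onto $\Delta^\perp$. Then

$$(G_2^TG_2-I)\Delta=\Big(\frac{\|G_2\Delta\|^2}{\|\Delta\|^2}-1\Big)\Delta+\Pi G_2^TG_2\Delta .$$

By (8) for the single point $\Delta/\|\Delta\|$, the bracket is at most $C\sqrt{\bar d/m}$ in absolute value. The matrix $G_2\Pi$ is independent of $G_2\Delta$. Given $G_2\Delta$, the last vector is therefore distributed as $\|G_2\Delta\|\,\Pi g/\sqrt m$. Applying (8) to $\Pi\mathcal Q$ gives

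$$\sup_{a\in\mathcal Q}|\langle(G_2^TG_2-I)\Delta,a\rangle|\le C\|\Delta\|\sqrt{\bar d/m}\le C\xi .$$

Together with (5), this proves the theorem. □

### A.3 Proof of Theorem 4.3

If $\xi>1$, the output $0$ has excess risk at most $1/(16\lambda)$ by (3), which suffices. Assume $\xi\le1$.

Suppose an estimate of $\nabla J$ has error at most $\alpha$ on a set containing $w^*$. Its norm at $w^*$ is at most $\alpha$, so a minimizer of its norm over that set has true gradient of norm at most $2\alpha$. By (3), that point has excess risk at most $\alpha^2/\lambda$. By (4) and Theorem 4.2, a logistic round thus satisfies (7) whenever $\|w_0-w^*\|\le3$. This proves (a).

For (b) we have $R>3$. The function $s(Rx)$ is analytic and bounded by 1 on the strip $|\operatorname{Im}x|\le\pi/(2R)$, which contains the Bernstein ellipse of parameter $e^{1/R}$. A function analytic and bounded by 1 in the ellipse of parameter $\varrho$ has $j$th Chebyshev coefficient at most $2\varrho^{-j}$ in absolute value [24, Theorem 8.1]. Hence

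$$|p(x)-s(Rx)|\le2Re^{-\ell/R}\qquad(-1\le x\le1).$$

For complex $|x|\le3.1/3$, the $j$th Chebyshev polynomial has modulus at most $(|x|+\sqrt{|x|^2+1})^j\le e^j$. So $|p(x)|\le4e^\ell$ there, and Cauchy's estimates show that $p(t/3)$ is a link with bound $4e^\ell$.

By Theorem 4.2, the polynomial round estimates $\nabla J$ on $\|w\|\le R$ with error at most

$$C(e^\ell\xi+Re^{-\ell/R})\le CR\,\xi^{1/(2R)} .$$

Since $1/R\ge2\sqrt\lambda$, its excess risk is at most $C\lambda^{-2}\xi^{2\sqrt\lambda}$.

Halving $\epsilon$ and $\delta$ multiplies $\xi$ by at most 4. By (3), the first output of the two-round protocol is therefore within squared distance $C\lambda^{-3}\xi^{2\sqrt\lambda}$ of $w^*$. This is at most 9 if $\xi\le\lambda^{C'/\sqrt\lambda}$ for a large enough $C'$. The second round then gives (7). □

### A.4 Proof of Theorem 4.4

Let $\tilde w$ minimize $\tilde J$. Put $a=(2+\sqrt{2\log(1/\delta)})/\sqrt n$, $\Theta=4\mathcal E+4a^2/\lambda$ and $r=\sqrt{\Theta/\lambda}$. Consider

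$$Z=\sup_{\|w-\tilde w\|\le r}\big[(\tilde J-J)(w)-(\tilde J-J)(\tilde w)\big].$$

Symmetrization and contraction, which need only independence, give $\mathbb EZ\le2r/\sqrt n$. One record changes $Z$ by at most $2r/n$. By McDiarmid's inequality, $Z\le ra\le\Theta/2$ with probability at least $1-\delta$.

On this event, suppose that $\tilde J(\hat w^s)-\tilde J(\tilde w)>\Theta$. Choose $w$ on the segment from $\tilde w$ to $\hat w^s$ with $\tilde J(w)-\tilde J(\tilde w)=\Theta$. Strong convexity gives $\|w-\tilde w\|\le r$, so $J(w)-J(\tilde w)\ge\Theta/2$. By convexity, $J(\hat w^s)-J(\tilde w)\ge\Theta/2>\mathcal E$. By Theorem 4.3, this has probability at most $\delta$. □

### A.5 Proof of Theorem 4.5

A spherical cap $\{x:x\cdot v\ge7/8\}$ has measure at most $e^{-(7/8)^2d/2}$. So there are $N\ge e^{d/3}$ unit vectors at pairwise distance at least $1/2$. Let $j=\lfloor d_\delta/(4\epsilon)\rfloor\ge d_\delta/(8\epsilon)$. For each such vector $v$, form a dataset of $j$ copies of $v$ and $n-j$ zeros. Its optimum is $rv$, where $2\lambda r=(j/n)s(r)$. Thus $r\le1$, and consequently $r\ge j/(8\lambda n)$.

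By (3), excess risk below $\lambda r^2/16$ places the output in the open ball of radius $r/4$ about $rv$. These balls are disjoint. If the algorithm achieved this with probability at least $1-\delta$ on every dataset, group privacy would give

$$\delta\ge(N-1)(1-\delta)e^{-j\epsilon}\ge\tfrac38e^{d/12}\delta^{1/4}.$$

This is false for $\delta\le1/4$. Finally, $\lambda r^2/16\ge2^{-16}d_\delta^2/(\lambda n^2\epsilon^2)$. □

### A.6 Proof of Theorem 4.6

Constants in this section may depend on $\lambda$ and $k$. Each nonzero record of $P_1$ will consist of a known address and a random payload. By varying $D_2$, we read the payloads from the message of $P_1$.

Let $d_0=\lfloor d/2\rfloor$ and $r=\min\{(32\lambda)^{-1},(32\lambda)^{-1/2}\}$. Fix unit vectors $a_1,\dots,a_N\in\mathbb R^{d_0}$, and draw $p_1,\dots,p_N$ independently and uniformly from $\{\pm d_0^{-1/2}\}^{d_0}$. Let $0<\eta\le\min(\lambda,1/16)$, with $\eta n/N$ an integer. The dataset $D_1$ has $\eta n/N$ copies of each $z_l=(a_l,p_l)/2$, and its other records are zero. Define

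$$U(x)=\sum_ls(x\cdot a_l/2)\,p_l .$$

**Lemma A.2.** *Let $0<\beta<1/2$. From the addresses, and the messages and coins of $T=O(\log(1/\beta))$ independent runs of $P_1$, one can compute estimates $\hat U(x)$ with the following property. For each $\|x\|\le r$, with probability at least $1-\beta$,*

$$\|\hat U(x)-U(x)\|\le C\big(N\sqrt{\mathcal E}/\eta+Z_x\big),$$

*where $Z_x\ge0$ is a random variable with $\mathbb EZ_x^2\le\eta^2$.*

*Proof.* Let $V(w)=\frac\eta N\sum_ls(w\cdot z_l)z_l$. Let $\bar V$ be its expectation over the payloads, and put $F=V-\bar V$ and $w_x=(x,0)$. The payload block of $F(w_x)$ is $\frac\eta{2N}U(x)$.

With $r'=\max(1,r)$, the vector $2\lambda w_x-\bar V(w_x)$ has norm at most $1/(8r')$. Since $s(1)>1/4$, continuity along the ray in its direction gives a point $z'$ with $\|z'\|\le1/r'$ and

$$\tfrac12s(w_x\cdot z')z'=2\lambda w_x-\bar V(w_x).$$

Let $D_2$ consist of copies of $z'$, and put $\Gamma(w)=2\lambda w-\frac12s(w\cdot z')z'-\bar V(w)$. Neither depends on the payloads. We have $\nabla J=\Gamma-F$ and $\Gamma(w_x)=0$, so

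$$\Gamma(w^*)=F(w^*),\qquad\|w^*-w_x\|\le\|F(w_x)\|/(2\lambda).$$

Complete each of the $T$ runs with this $D_2$. By (3) and Hoeffding's inequality, with probability at least $1-\beta$ more than half of the outputs lie within $\sqrt{\mathcal E/\lambda}$ of $w^*$. Select an output $\hat w$ within $2\sqrt{\mathcal E/\lambda}$ of more than half of the outputs. Then $\|\hat w-w^*\|\le3\sqrt{\mathcal E/\lambda}$.

The map $\Gamma$ is $(2\lambda+1)$-Lipschitz, and the Jacobian $DF$ is $2\eta$-Lipschitz. Taylor's theorem gives

$$\|\Gamma(\hat w)-F(w_x)\|\le C\Big(\sqrt{\mathcal E}+\|DF(w_x)\|_{\rm F}\|F(w_x)\|+\|F(w_x)\|^2\Big).$$

Both $F(w_x)$ and $DF(w_x)$ are sums of $N$ independent centered terms of Euclidean or Frobenius norm at most $2\eta/N$. Their norms thus have fourth moments at most $C\eta^4/N^2$. The last two terms above therefore have $L^2$ norm at most $C\eta^2/N$. Take $\hat U(x)$ to be $2N/\eta$ times the payload block of $\Gamma(\hat w)$. □

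In both applications below, $N/n\to0$ as $d\to\infty$, because $B\le\min(n,d^k)$. So $\eta$ can be chosen in $[\eta_0/2,\eta_0]$ for any fixed $0<\eta_0\le\min(\lambda,1/16)$.

**Part (a).** Since $s$ is analytic and not a polynomial, we may increase $k$ so that $s^{(k)}(0)\ne0$. Choose $0<\theta\le r/(2k)$ so that $s^{(k)}$ varies by at most a factor of 2 on $[-k\theta,k\theta]$. Put

$$H(t)=\sum_{j=0}^k(-1)^{k-j}\binom kjs(j\theta t).$$

For $|t|\le1$, the mean value theorem for finite differences gives $H(t)=(\theta t)^ks^{(k)}(t')$ for some $|t'|\le k\theta$. Hence $H(1)\ne0$ and $|H(t)|\le2|t|^k|H(1)|$.

Take $\beta=1/(100(k+1))$, which fixes $T$, and let $N=\lceil10TB/d\rceil\le Cd^{k-1}$. Draw the addresses independently and uniformly from $\{\pm d_0^{-1/2}\}^{d_0}$, and reveal them to the decoder. For each $i$,

$$\frac1{H(1)}\sum_{j=0}^k(-1)^{k-j}\binom kjU(2j\theta a_i)=p_i+\sum_{l\ne i}\frac{H(a_i\cdot a_l)}{H(1)}p_l .$$

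The last sum has expected squared norm at most $4N\,\mathbb E(a_1\cdot a_2)^{2k}\le4N(2k/d_0)^k\le C/d$.

Define $\hat p_i$ by replacing $U$ with $\hat U$ on the left. By Lemma A.2 and Markov's inequality, with probability at least $0.97$,

$$\|\hat p_i-p_i\|\le C\big(N\sqrt{\mathcal E}/\eta+\eta+d^{-1/2}\big).$$

Take $\eta_0$ small and $d$ large. If $\mathcal E\le c/N^2$ for a small enough $c$, the right side is at most $0.3$. The signs of $\hat p_i$ are then wrong in at most a fraction $0.09$ of the coordinates.

The $Nd_0$ independent payload bits would thus be recovered with average error probability at most $0.12$. Fano's inequality gives $TB\ge Nd_0/3\ge10TB/9$, a contradiction. Hence $\mathcal E>c/N^2\ge c'(d/B)^2$.

**Part (b).** Here $r=(32\lambda)^{-1/2}$. Let $b_0$ and $C_1$ be large constants. Take the least $b\ge b_0$ with $b\equiv3\pmod4$ and $2^b\ge C_1b^2B/d$. Write $b=2j+1$, so that $j$ is odd, and let $N=2^b$. Then $N\le Cb^2B/d$, and $b\le C\log(2B/d)\le d_0$ for large $d$.

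Use the addresses $a_y=y/\sqrt b$ for $y\in\{\pm1\}^b$, padded with zeros. Let $P$ be the matrix with rows $p_y$, and let $W_{yy'}=s(r\,y\cdot y'/(2b))$. The rows of $WP$ are the vectors $U(ra_y)$. The Walsh characters of degree $j$ are eigenvectors of $W$ with a common eigenvalue $\varsigma$. The identity $s(t)=\frac12-\int_0^\infty\frac{\sin\omega t}{\sinh\pi\omega}\,d\omega$ gives

$$|\varsigma|=\frac{2bN}r\left|\int_0^\infty\frac{\sin^j\theta\,\cos^{j+1}\theta}{\sinh(2\pi b\theta/r)}\,d\theta\right|.$$

The numerator is nonnegative on $[0,\pi]$ and changes sign under $\theta\mapsto\theta+\pi$. For $b\ge b_0$, that shift at least doubles the denominator. The integral is therefore at least half of its part over $[0,\pi]$.

On $[\pi/4-1/b,\pi/4]$, the numerator is at least $c2^{-b/2}$ and the denominator is at most $e^{\pi^2b/(2r)}$. Thus

$$|\varsigma|\ge cN^{1/2-\gamma},\qquad\gamma=\frac{\pi^2}{2r\log2}<41\sqrt\lambda<\frac12 .$$

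Let $\Pi$ project onto these characters. Its rank is $N'=\binom bj\ge N/(b+1)$. Apply Lemma A.2 with $\beta=1/(100N)$ and $\eta_0=\lambda$, so that $T\le Cb$. Let $X$ be the matrix with rows $\hat U(ra_y)$, multiplied on the left by $\varsigma^{-1}\Pi$. A union bound and Markov's inequality give, with probability at least $0.98$,

$$\|X-\Pi P\|_{\rm F}^2\le CN^{2\gamma}(N^2\mathcal E+1).\tag{10}$$

For a fixed matrix $X_0$, the function $P\mapsto\|X_0-\Pi P\|_{\rm F}$ is convex and 1-Lipschitz, and its second moment is at least $N'$. Talagrand's inequality says that a convex 1-Lipschitz function of independent signs deviates from its median by $t$ or more with probability at most $4e^{-t^2/16}$. The entries of $P$ are $\pm d_0^{-1/2}$, so the median here is at least $\sqrt{N'}-C/\sqrt{d_0}$, and

$$\Pr\big(\|X_0-\Pi P\|_{\rm F}^2\le N'/4\big)\le4e^{-cN'd}.$$

Given the coins, $X$ takes at most $2^{TB}$ values. For large $C_1$ we have $4\cdot2^{TB}e^{-cN'd}<1/2$. The right side of (10) must therefore exceed $N'/4$.

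Since $\gamma<1/2$ and $b_0$ is large, this gives $\mathcal E\ge cN^{-1-2\gamma}/b$. Substitute $N\le Cb^2B/d$ and $b\le C\log(2B/d)$. The logarithmic factors are absorbed because $2\gamma<100\sqrt\lambda$, leaving $\mathcal E\ge c(d/B)^{1+100\sqrt\lambda}$. □
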